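# Sampling Approximately Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set $S\subset\mathbb R^n$ is $\epsilon$-convex if it differs from a convex set by volume at most $\epsilon\operatorname{vol}(S)$. We show that, for every fixed $\delta>0$, an $n^{-\delta}$-convex set can be sampled almost uniformly, and its volume estimated within a factor $1+o(1)$, using $O(n)$ initial random points and a quasi-polynomial number of membership queries. No other assumption is made on the set, which may be disconnected. The bound is on oracle calls, not on computation time.

## 1 Introduction

A convex body can be sampled, and its volume estimated, with polynomially many membership queries [1]. Does this survive a small change to the body? Rademacher and Vempala [2] gave the hope that it does as their reason for studying approximate convexity. In their model a set $S$ is given by a membership oracle and by a random oracle that returns uniform points of $S$. The set is *$\epsilon$-convex* if $\operatorname{vol}(S\Delta K)\le\epsilon\operatorname{vol}(S)$ for some convex $K$. Their paper and its successors [3, 4] ask how to test convexity. We take up the question behind it: from a few random points of such a set, can one produce as many more as one likes? Can one find its volume?

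Polynomially many random points alone do not determine the volume, even of a convex body [5]. Membership queries are also hard to use. Every exponentially small region, including the deep interior on which many convex algorithms rely, can be altered at no cost. Deleting thin walls can break the rest into many components. A stationary random walk does not notice the damage when $\epsilon$ is well below the reciprocal of its length, but this gives only one fixed polynomial threshold. Known extensions of convex sampling assume more structure, such as pointwise closeness to a log-concave function [6], a star shape with a large kernel [7], or a given decomposition into convex pieces [8]. We know of no earlier result for arbitrary changes of relative volume $n^{-\delta}$ with $\delta$ small.

We show that for every fixed $\delta>0$, both problems can be solved for all $n^{-\delta}$-convex sets with $O(n)$ random points and $\exp(O_\delta(\log^{10}n))$ membership queries. If the set is already roughly round, one random point suffices. Some steps use exhaustive search, so we claim no bound on computation time. The case of constant $\epsilon$ remains open.

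The algorithm jumps over the damage. It generates two points $x',x''$ from the same Brownian motion and moves to $2x'-x''$. Along a nearly flat direction, convexity makes the new point correctly distributed, although no query is needed on its side of the wall. Such a direction is unknown, and the wall may look exactly like a facet of $K$. We show that a polynomial list of directions always contains a good enough one. With these jumps we enlarge the scale on which we can sample by any constant factor $R$, while the error grows only by a factor $O(\log R)$. Over all scales the loss is an arbitrarily small power of $n$.

We work with the Föllmer process, or stochastic localization [9]. The analysis of the jump adapts the stochastic proofs of the Prékopa–Leindler inequality by Borell [10] and Lehec [11] to extrapolation. We also use the proximal sampler [12] and the device of letting a chain backtrack through earlier distributions, which goes back to Sinclair and Jerrum [13].

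We begin by reducing the theorem to one step of an induction over scales. Then we analyze the jumps and use them to complete that step. We end with a conjecture.

## 2 Preliminaries

Throughout, $n$ is large, $C$ denotes absolute constants, and *negligible* means $n^{-\omega(1)}$. Inequalities between measures hold setwise. Distances between laws are in total variation, written $\mathrm{TV}$. Algorithms compute with real numbers, and every loop is cut off at its stated cost.

We will reduce to the case where, for some convex $K$,

$$S\cup K\subseteq B(0,n^3),\quad K\text{ contains a unit ball},\quad \operatorname{vol}(S\Delta K)\le 3n^{-\delta}\operatorname{vol}K. \tag{1}$$

Let $\gamma_s$ be the density of $N(0,sI)$, and let $f=1_K*\gamma_{n^{-6}}$. Then $f$ is log-concave and $0<f\le1$. The surface area of $K$ is at most $n\operatorname{vol}K$, so $\|f-1_K\|_1\le (C/n)\operatorname{vol}K$.

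A *window* is a pair $w=(y,s)$ with center $y\in\mathbb R^n$ and *scale* $0<s\le n^9$. Define

$$\rho(w)=f*\gamma_s(y),\qquad V_s(y)=-\log\rho(w),\qquad b(w)=-\nabla V_s(y),$$

$$\mu_w(dx)=\frac{f(x)\gamma_s(x-y)}{\rho(w)}dx,\qquad \pi_w(dx)=\frac{1_S(x)\gamma_s(x-y)}{\rho(w)}dx,\qquad c(w)=\|\mu_w-\pi_w\|_1 .$$

The mean of $\mu_w$ is $y+s\,b(w)$. We have $\mu_w\le\pi_w$ on $S$ and $\pi_w\le2\mu_w$ on $\{f\ge1/2\}$. Also $\mu_w(S\cap\{f\ge1/2\})\ge1-c(w)$.

A *path* from $w$ is a curve $(y_t)$ with $y_s=y$, where $t$ decreases from $s$ to $0$. Its windows $(y_t,t)$ are *descendants* of $w$. Let $\mathbb W$ be Wiener measure on these paths. The *true law* is $P_w=(f(y_0)/\rho(w))\mathbb W$. It is the diffusion with drift $b$, and its endpoint has law $\mu_w$. Given the endpoint, the path is a Brownian bridge, which an algorithm can draw.

Fix a time grid of step $\Delta\in[n^{-41},n^{-40}]$ that contains all scales named below.

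**Definition 1.** A *guide* for $w$ is a rule that, at each grid time, uses the past grid positions and membership queries to choose a drift $\hat b$ for the next step. We identify it with the law $Q$ of the resulting path. Its *energy* on a path is $\mathsf E=\int|\hat b-b|^2$, and its *error* is $\operatorname{err}(Q)=\mathbb E_{P_w}\min(1,\mathsf E)$. The *weight* of a path is $\xi_Q=1_S(y_0)\,d\mathbb W/dQ$.

One can sample from a guide and compute weights exactly. Under $Q$, the mean weight is $\rho(w)\pi_w(\mathbb R^n)$.

**Proposition 2.**

(a) *$V_s$ is convex, with Hessian at most $I/(s+n^{-6})$. Under $P_w$, the point $y_t$ satisfies the Poincaré and Gaussian concentration inequalities with variance parameter $s-t$. Moving $y$ by $z$ changes the law of $y_t$ by at most $|z|/\sqrt{s-t}$. The distance between two true paths driven by the same Brownian motion never increases.*

(b) *Along a true path, $b$, $c$ and $\mu_\cdot(E)$ are martingales. Along a path with drift $a$, the process $V_t(y_t)$ has drift $|b|^2/2-\langle a,b\rangle$.*

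(c) *Freezing $b$ at grid times costs expected energy at most $n^{-10}$. Each true increment is within $n^7\Delta$ of $N(b\Delta,\Delta I)$. Except with negligible probability, consecutive grid windows $w',w''$ of scale at least $n^{-9}$ have $|d\mu_{w''}/d\mu_{w'}-1|\le1/n$ outside a set of negligible $\mu_{w'}$-measure.*

(d) *$\operatorname{err}(Q)\le C\,\mathrm{TV}(Q,P_w)$ and $\mathrm{TV}(Q,P_w)\le C\sqrt{\operatorname{err}(Q)}$.*

(e) *Suppose a law has a part of mass $0.9$ that is at most $M\mu_w$, with $M\ge1$. Then $O(n)$ samples from it give the mean of $\mu_w$ within $C\sqrt{s\log 2M}$, except with negligible probability.*

*Proof.* For (a), use Prékopa's theorem and note that the law of $y_t$ is log-concave relative to $N(y,(s-t)I)$; see [14]. Moving $y$ is an exponential tilt, and $-b$ is monotone. Part (b) follows from the heat equation and Itô's formula.

The first two claims in (c) follow from $db=\nabla b\,dB$, the bound $\|\nabla b\|_{HS}^2\le n^{13}$, and Pinsker's inequality. For the third, condition on the endpoint $x$, and let $m_t$ be the mean of the current window. The log-ratio at $x$ is a stochastic integral of $(x-m_t)/t$ plus half its quadratic variation. The variable $|x-m_t|^2/(nt)$ has exponential tails, which gives the claim.

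For (d), let $h=dQ/dP_w$. The process $\sqrt h\,e^{\mathsf E/8}$ is a supermartingale, so $\mathbb E\sqrt h\,(e^{\mathsf E/8}-1)\le1-\mathbb E\sqrt h\le\mathrm{TV}$. Also $P_w(h<1/4)\le 2\,\mathrm{TV}$. This gives the first inequality. For the second, stop at energy $1$ and apply Pinsker's inequality.

For (e), concentration and the VC inequality for halfspaces [15] put every directional sample median within the stated distance of the mean. Return a point minimizing the largest distance to these medians. □

## 3 An Algorithm for Approximately Convex Sets

**Theorem 3.** *Fix $0<\delta\le1/2$, and let $n$ be sufficiently large. There is a randomized algorithm with the following guarantee for every compact $n^{-\delta}$-convex set $S\subset\mathbb R^n$ of positive volume. It uses $O(n)$ uniform points of $S$ and $\exp(O_\delta(\log^{10}n))$ membership queries. With probability at least $1-n^{-\delta/5}$ it returns:*

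1. *an estimate of $\operatorname{vol}(S)$ with relative error at most $n^{-\delta/5}$;*
2. *a sampler whose output is within $n^{-\delta/5}$ of uniform on $S$. Each run of the sampler uses $\exp(O_\delta(\log^{10}n))$ membership queries and does not call the random oracle.*

*If (1) holds, one uniform point of $S$ suffices. Computation between oracle calls is unrestricted.*

We choose constants in the following order.

- $\theta$ is a small absolute constant, and $C_1=O_\theta(1)$.
- $R$ is a large integer depending on $\delta$. It determines an integer $r=O_\theta(\log R)$ in Section 4.3. Set $\alpha=\theta^{13}/r$. The constant $A=O_\theta(\log R)$ is fixed in Section 3.2.
- $\tau$ is a small rational, and then $c_0\le1/C_1$ is smaller still.

We write $o(1)$ for quantities that can be made arbitrarily small by choosing $\tau$, then $c_0$, then $n$. Unmarked $O(\cdot)$ constants may depend on all these parameters, but never on the level $j$ of the induction.

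Let $s_j=n^{-8}R^{2j}$ and $\beta_{-1}=0$. Define

$$D_j=A\beta_{j-1}+\frac{c+1/n}{c_0},\qquad \beta_j(w)=\mathbb E_{P_w}\min\{1,D_j(y_{s_j},s_j)\}$$

where $w$ has scale at least $s_j$. These are martingales along true paths. By induction,

$$A\beta_{j-1}\le(2A)^j\,(c+1/n)/c_0. \tag{2}$$

**Proposition 4.** *There are randomized procedures $\mathrm{Build}_j(w,x)$, each returning a guide for $w$, such that for every window of scale in $[s_j/2,s_j]$,*

$$e_j(w):=\mathbb E_{x\sim\mu_w}\operatorname{err}(\mathrm{Build}_j(w,x))\le A\beta_{j-1}(w)+C_1(c(w)+1/n).$$

*Building the guide, or running it on one path, takes $\exp(O((j+1)\log^9n))$ membership queries.*

*Proof of Theorem 3.* Assume (1). Take the first $J$ with $s_J\ge n^8$, and let $w=(0,s_J)$. For $R$ large, $(2A)^J\le n^{\delta/10}$. The function $\gamma_{s_J}$ is constant on $B(0,2n^3)$ up to a factor $1+O(n^{-2})$. Hence $c(w)=O(n^{-\delta})$, the law $\mu_w$ is within $O(n^{-\delta})$ of uniform on $S$, and

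$$\rho(w)=(1+O(n^{-\delta}))\,\gamma_{s_J}(0)\operatorname{vol}S .$$

Run $\mathrm{Build}_J$ from a uniform point. By (2) the expected error is $O(n^{-0.9\delta})$. So with probability $1-O(n^{-0.3\delta})$ the guide is within $O(n^{-0.3\delta})$ of $P_w$. Its endpoint is the sampler. The median of $n$ sampled weights is $(1+O(n^{-0.3\delta}))\rho(w)$, which gives the volume.

In general, draw $O(n)$ points and choose a convex body $K'$ whose uniform measure agrees with the sample within $1/100$ on all halfspaces. Except with negligible probability $K$ is a valid choice, and then $K$ and $K'$ agree within $1/50$. Central quantiles of a log-concave law on the line determine its standard deviation up to a constant factor, and its mean up to a constant number of standard deviations [16]. Put $K'$ in isotropic position and dilate by a constant. Then $K$ contains a unit ball and lies in $B(0,Cn)$. Intersecting $S$ with $B(0,n^3)$ gives (1) and discards at most an $n^{-\delta}$ fraction of $S$. □

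### 3.1 The Smallest Windows

$\mathrm{Build}_0$ returns the zero drift. We may assume $c(w)\le1/8$. Since $V_0=-\log f$ is nonnegative with Hessian at most $n^6I$, we have $|\nabla V_0|^2\le2n^6V_0$. So $|\nabla V_0|\le2n^3$ on a set of $\mu_w$-measure at least $1/2$. By concentration,

$$\mathbb E_{\mu_w}|\nabla V_0|^2\le C(n^6+n^{12}s_0).$$

As $b$ is a martingale, the expected energy is at most $C/n^2$. This proves Proposition 4 for $j=0$.

### 3.2 The General Case

First we show that a very poor guide can be improved.

**Lemma 5.** *Let $\Lambda\ge\log^2n$, and let $Q_\omega$ be a guide for $w$ with a random seed $\omega$. Suppose $\Pr_\omega(\mathsf E\le\Lambda)\ge e^{-\Lambda}$ for all paths outside a set of $P_w$-measure $d$. At $e^{O(\Lambda)}$ times the cost, one can construct a guide whose error is at most $C(d+c(w)+1/n)$, except with negligible probability.*

*Proof.* Write $P=P_w$, $\rho=\rho(w)$ and $d'=d+c(w)+1/n$, and assume $d'\le1/10$. The exponential martingale inequality gives

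$$P\big(\mathsf E\le\Lambda,\ dQ_\omega/dP<e^{-4\Lambda}\big)\le e^{-6\Lambda}.$$

Let $\bar Q$ be the average of $e^{2\Lambda}$ independent guides. Except with negligible probability, $d\bar Q/dP\ge e^{-6\Lambda}$ outside a set of measure $d+1/n$.

Under $\bar Q$, the weight $\xi=\xi_{\bar Q}$ has mean at most $2\rho$, and $\min(\xi,e^{6\Lambda}\rho)$ has mean at least $(1-d')\rho$. So the average of $e^{7\Lambda}$ weights lies in $[\rho/2,e^\Lambda\rho]$, except with negligible probability. From it obtain a number $Z\in[e^{6\Lambda}\rho,e^{8\Lambda}\rho]$. The probability law $Q^*\propto\min(\xi,Z)\bar Q$ is within $Cd'$ of $P$.

Let $h_k$ be the density $dQ^*/dP$ on the first $k$ steps. With $P$-probability $1-Cd'$, every prefix has $h_k\ge1/4$ and $d\bar Q/dP\le e^\Lambda$. On such prefixes we can sample continuations from $Q^*$: continue with $\bar Q$ and accept with probability $\min(1,\xi/Z)$. The acceptance rate is at least $e^{-10\Lambda}$.

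The new guide samples polynomially many next increments from $Q^*$. It fits $N(\hat b\Delta,\Delta I)$ to them by minimum distance over halfspaces. Let $\eta_k$ be the distance between the conditional increment laws of $Q^*$ and $P$. If $\eta_k\le1/10$, Proposition 2(c) and the VC inequality give

$$|\hat b-b|\sqrt\Delta\le C(\eta_k+n^7\Delta).$$

Comparing total variation with Hellinger distance and telescoping,

$$\sum_k\mathbb E_P\sqrt{h_k}\,\eta_k^2\le2\sum_k\mathbb E_P\big(\sqrt{h_k}-\sqrt{h_{k+1}}\big)\le 2\,\mathrm{TV}(Q^*,P).$$

Thus the error is at most $Cd'$. All sampling failures have negligible probability, so the seeds can be fixed in advance. □

Assume Proposition 4 for $j$. **From now on rescale so that $s_j=1$**, and write $\mathrm{Build}=\mathrm{Build}_j$ and $\beta=\beta_j$. Sections 4 and 5 prove the following.

**Lemma 6.** *For each window $w$ of scale in $[1,R^2]$ there is a set $G(w)$ with $\mu_w(G(w))\ge0.9$ and the following property. From any $x\in G(w)$, the procedure $\mathrm{Follow}(w,x)$ gives a random guide as in Lemma 5, with*

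$$\Lambda=O(\log^9n),\qquad d=d(w):=C_\theta\big(\beta(w)/\alpha+c(w)+1/n\big).$$

*Here $C_\theta$ depends only on $\theta$. The procedure uses $\mathrm{Build}$ and its guides $\exp(O(\log^3n))$ times.*

**Algorithm $\mathrm{Build}_{j+1}$**
INPUT: A window $w$ and a point $x$.

1. Draw a bridge from $w$ to $x$. Let $w=w_0,\dots,w_m$ be its grid windows down to scale $1$.
2. Let $Q_m=\mathrm{Build}(w_m,x)$.
3. For $i=m-1,\dots,0$, draw $\log^2n$ endpoints from $Q_{i+1}$. Obtain $Q_i$ by applying Lemma 5 to $\mathrm{Follow}(w_i,x')$, where $x'$ is a random one of these endpoints.
4. Output $Q_0$.

*Proof of Proposition 4.* For $x\sim\mu_w$ the bridge is a true path. By Doob's inequality, all $d(w_i)$ are at most $\theta$, except with probability $d(w)/\theta$. Since $e_j\le\min(1,D_j)$, the guide $Q_m$ is within $0.1$ of the true law, except with probability $C\beta(w)$.

Suppose $Q_{i+1}$ is that accurate. By Proposition 2(c), one of its sampled endpoints lies in $G(w_i)$, except with negligible probability. Lemmas 5 and 6 then give $\operatorname{err}(Q_i)\le Cd(w_i)$, so $Q_i$ is also within $0.1$.

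Therefore $e_{j+1}(w)\le Cd(w)/\theta$. This is the required bound, with $A=O_\theta(1/\alpha)$ and $C_1=O_\theta(1)$. The cost grows by a factor $e^{O(\Lambda)}$. □

### 3.3 What the Induction Hypothesis Provides

We use three kinds of windows.

- A window of scale in $[1-\tau^2,1]$ is *good* if $e_j\le3\theta^{10}$ and $c\le\theta^{10}$.
- A window of scale $1$ is *clean* if $D_j\le\theta^{10}$.
- A window of scale in $[1,R^2]$ is *safe* if $\beta\le\alpha$ and $c\le\theta^{10}$.

Clean windows are good. The scale-$1$ descendant of a safe window is clean except with probability $\theta^3/r$.

Call $x$ a *witness* for $w$ if, with probability at least $1/2$, the guide $\mathrm{Build}(w,x)$ is within $\theta^3/2$ of $P_w$. In a good window, Proposition 2(d) and Markov's inequality show that the witnesses have $\mu_w$-measure at least $1-6\theta^3$.

**Lemma 7.** *Consider scales in $[1-\tau^2,1]$.*

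(a) *At any given scale, the descendant of a clean window is good with probability $1-o(1)$.*

(b) *If $w'$ is the descendant of $w$ at a given scale, then $\mu_{w'}(E)$ has mean $\mu_w(E)$ and variance at most $C\tau^2$, for every set $E$.*

(c) *With two calls to $\mathrm{Build}$, one can run a step of a chain on $S$ that is reversible for $\pi_w$. Let $J_w$ be its stationary flow on $S\times S$. If $w$ is good, then $\min(J_w,\mu_w\otimes\mu_w)$ has mass at least $1-\theta^2$.*

*Proof.* At these scales $\beta_{j-1}$ and $\mu_\cdot(E)$ are $C$-Lipschitz in the center, by Proposition 2(a). The Poincaré inequality gives (b), and shows that $A\beta_{j-1}$ fluctuates by $o(1)$. Starting from a clean window, $C_1(c+1/n)$ exceeds $\theta^{10}$ with probability at most $C_1c_0$. This gives (a).

For (c), from $x$ draw a bridge $\mathbf y$ ending at $x$, and let $Q=\mathrm{Build}(w,x)$. Draw $\mathbf y'\sim Q$, with endpoint $x'$, and let $Q'=\mathrm{Build}(w,x')$. Move to $x'$ with probability $\min\{1,\xi_Q(\mathbf y')/\xi_{Q'}(\mathbf y)\}$.

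This is the Metropolis rule for exchanging $(\mathbf y,Q)$ and $(\mathbf y',Q')$. Its flow is the minimum of their joint measure and its mirror image. If $w$ is good, both are within $C\theta^5$ of the symmetric law in which $\mathbf y,\mathbf y'$ are independent true paths. □

## 4 The Algorithm Can Cross Damaged Regions

We now carry a witness along a long segment of windows, of which only $O(\log R)$ are assumed to be clean. First we analyze one jump, and then we show how to aim it.

### 4.1 Extrapolation

**Lemma 8.** *Let $y=2y'-y''$, and suppose $V_s(y)-2V_s(y')+V_s(y'')\le\eta$. Let $Q',Q''$ be guides within $\eta$ of $P_{(y',s)}$ and $P_{(y'',s)}$. Drive them with the same Brownian motion, obtaining endpoints $x',x''$. Then the law of $2x'-x''$ is within $C\eta^{1/4}$ of $\mu_{(y,s)}$.*

*Proof.* For the analysis, switch each guide to the true drift when its energy reaches $\sqrt\eta$. By Proposition 2(d), this changes the outcome with probability at most $C\sqrt\eta$. Write the drifts as $b'+\varepsilon'$ and $b''+\varepsilon''$, where $b',b''$ are the true drifts at $y'_t,y''_t$.

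Put $z_t=2y'_t-y''_t$ and $v_t=y'_t-y''_t$. The process $v$ has no Brownian part. Its velocity is

$$\dot v=g+\varepsilon,\qquad\text{where } g=b'-b'',\quad \varepsilon=\varepsilon'-\varepsilon''.$$

Since $y'_t=z_t-v_t$ and $y''_t=z_t-2v_t$, this equation determines $v$ as an adapted function of the path $z$.

Now give $z$ the true law, with drift $b$. Then $y'$ and $y''$ have drifts $b-\dot v$ and $b-2\dot v$. By Proposition 2(b), the process $V_t(z_t)-2V_t(y'_t)+V_t(y''_t)$ has drift

$$-\tfrac12|b-2b'+b''|^2+|g|^2-2\langle g,\dot v\rangle\ \le\ -\tfrac12|b-2b'+b''|^2+|\varepsilon|^2 .$$

The process is nonnegative by convexity and starts at a value at most $\eta$. Hence $\mathbb E\int|b-2b'+b''|^2\le C\sqrt\eta$.

In the simulation, $z$ has drift $2b'-b''+2\varepsilon'-\varepsilon''$. By Girsanov's theorem, the true law has relative entropy at most $C\sqrt\eta$ with respect to the simulated law. Pinsker's inequality finishes the proof. □

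### 4.2 A Short List of Directions

Call $\Phi:\mathbb R^n\to\mathbb R$ *$\kappa$-regular* if $\Phi=\Phi_1*\gamma_{1/\kappa}$, where everywhere

$$\|\nabla^2\Phi_1\|_{op}\le\kappa,\qquad \|\partial_z\nabla^2\Phi_1\|_{HS}\le\kappa|z| .$$

The next lemma splits any direction into a listed part and a part along which $\Phi$ is almost quadratic.

**Lemma 9.** *Fix $\kappa,L\ge1$. Every $\kappa$-regular $\Phi$ has a list of $n^{O_{\kappa,L,\theta}(1)}$ vectors with the following property. For all $z,u$ of length at most $L$, there are a listed $v$ with $|v|,|u-v|\le2L$, a function $\varphi$, and a polynomial $q$ of degree at most two, such that*

$$|\Phi(z-av-a'(u-v))-\varphi(a)-q(a')|\le\theta\qquad(0\le a,a'\le3).$$

*Proof.* Let $H=\nabla^2\Phi$, and fix a small constant $\eta$. We first show that $\{H(x):|x|\le13L\}$ has an $\eta$-net of polynomial size in operator norm.

We use matrix Gaussian concentration [17]. If $M$ is a symmetric $n\times n$ matrix function of a standard Gaussian vector and $\sum_i(\partial_iM)^2\preceq a^2I$ everywhere, then

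$$\Pr(\|M-\mathbb EM\|_{op}\ge t)\le2n\,e^{-t^2/2a^2}.$$

Take $\sigma=\eta/(C\kappa\sqrt{\log n})$ and write $\Phi=\Phi_2*\gamma_{\sigma^2}$. The function $\Phi_2$ obeys the same bounds as $\Phi_1$. By the symmetry of third derivatives, $\sum_i(\partial_i\nabla^2\Phi_2)^2\preceq\kappa^2I$. So the set

$$\{y:\|\nabla^2\Phi_2(y)-H(x)\|_{op}<\eta/2\}$$

has measure at least $1/2$ under $N(x,\sigma^2I)$. By Cauchy–Schwarz, its measure under $N(0,\sigma^2I)$ is at least $e^{-|x|^2/\sigma^2}/4=n^{-O(1)}$. These sets are disjoint for $\eta$-separated values of $H(x)$, which bounds the size of the net.

Each $H(x)-H(0)$ has bounded Hilbert–Schmidt norm, so it is close in operator norm to a matrix of bounded rank. Since the precision above was arbitrary, the set

$$\{(H(x)-H(0))e:\ |x|\le13L,\ |e|\le1\}$$

also has an $\eta$-net $\mathcal N$ of polynomial size.

Given $u$, grow a subspace $E$, starting from $\{0\}$. Write $u=u_E+u^\perp$ orthogonally. Let $v$ be the point nearest to $u_E$ in a fixed $\eta$-net of the ball of radius $L$ in $E$. If some $e\in\mathcal N\cup\{H(0)v\}$ has $|\langle e,u^\perp\rangle|>\eta$, add $e$ to $E$ and repeat.

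Each step increases $|u_E|^2$ by a positive constant. So there are boundedly many steps, each with polynomially many possibilities. The list consists of all possible final vectors $v$. At termination, for all $|x|\le13L$,

$$|(H(x)-H(0))(u-v)|+|\langle H(0)v,u-v\rangle|=O_{\kappa,L}(\eta).$$

Thus, up to $O_{\kappa,L}(\eta)$, the mixed derivative in $a,a'$ vanishes and the second derivative in $a'$ is constant. Integrate, taking $\eta$ small. □

We will apply this to estimates of $V$ that are sometimes wildly wrong. To truncate them we need a rough reference function.

**Lemma 10.** *Let $s\in[1/2,1]$, and let $Y$ be Gaussian with known mean and covariance $\sigma^2I$, where $\sigma\le1$. Suppose we can draw triples $(Y,\Psi,g)$ such that, with probability $0.95$,*

$$|\Psi-V_s(Y)|\le1\quad\text{and}\quad|g-\nabla V_s(Y)|\le C .$$

*From $\exp(O(\log^3n))$ triples we can find, except with negligible probability, a function $V'$ with*

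$$\|(V_s-V')(Y+z)\|_{L^2}\le C(1+|z|^2)\quad\text{for all }z.$$

*Moreover, $\|\nabla^2V'\|_{op}\le C$ and $\|\partial_z\nabla^2V'\|_{HS}\le C|z|$.*

*Proof.* The candidates are the functions $V'=-\log(f'*\gamma_s)$ with $f'$ log-concave. For $m\ge3$, the tensor $-s^m\nabla^mV'$ is the $m$th cumulant of a law with Poincaré constant at most $1$. For such a law put

$$T_k(x)=\nabla_t^k\big(e^{\langle t,x\rangle}/\mathbb Ee^{\langle t,X\rangle}\big)\big|_{t=0}.$$

For $k\ge1$ this has mean zero. For a symmetric tensor $U$ with slices $U_i$, we have $\partial_i\langle U,T_k\rangle=k\langle U_i,T_{k-1}\rangle$. Iterating the Poincaré inequality gives $\|\langle U,T_k\rangle\|_2\le k!\,\|U\|_{HS}$. The cumulant of order $k+1$, contracted with $z$, is $\mathbb E\langle z,X\rangle T_k(X)$. Therefore

$$\|\partial_z\nabla^{m-1}V'\|_{HS}\le2^mm!\,|z|,\qquad \|\nabla^mV'\|_{HS}\le2^mm!\sqrt n .$$

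Expand $V'$ in Hermite polynomials for $Y$. Taking $m$ derivatives multiplies the squared norm of the degree-$i$ part by $\sigma^{-2m}i(i-1)\cdots(i-m+1)$. Take $m=\lceil\log n\rceil$. Then the truncation at degree $Cm^2$ approximates both $V'$ and $\nabla V'$ within $1/n$ in $L^2$, uniformly over candidates.

Choose a candidate whose truncation fits $0.9$ of the sampled values and gradients, with tolerances $2$ and $C+1$. The function $V_s$ qualifies. The fitting conditions are polynomial inequalities of degree $O(\log^2n)$ in the triple, so the VC inequality applies.

Consequently $F=V_s-V'$ satisfies $|F(Y)|+|\nabla F(Y)|\le C$ with probability at least $1/2$. Since $\nabla F$ is $2$-Lipschitz, the Poincaré inequality bounds first $\|\nabla F(Y)\|_2$ and then $\|F(Y)\|_2$ by $C$. Taylor's formula handles the shift $z$. □

### 4.3 Crossing a Segment

**Scores.** The *score* $\Psi$ of a guide $Q$ for $w=(y,s)$ is minus the logarithm of the empirical $\theta$-quantile of $n$ sampled weights. Except with negligible probability,

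$$Q(\xi_Q\ge e^{-\Psi})\ge1-2\theta\quad\text{and}\quad Q(\xi_Q\le e^{-\Psi})\ge\theta/2.$$

The measure $\xi_QQ/\rho(w)$ is at $L^1$ distance $c(w)$ from $P_w$. So, if $c(w)\le\theta$:

- (S1) $\Psi\ge V_s(y)-4\theta$.
- (S2) If $\Psi\le V_s(y)+t$ with $t\ge0$, then $\mathrm{TV}(Q,P_w)\le t+3\theta$.
- (S3) If $\mathrm{TV}(Q,P_w)+c(w)\le\theta^3$, then $\Psi\le V_s(y)+2\theta$.

**Stations.** Let $L=11R$. Fix a power of two $\lambda\le\theta/1500$, and let $I$ be the least integer with $2^{-I}L\le\theta$. The *stations* are the multiples of $\lambda2^{-i}$ in $[0,2^{-i}]$, for $0\le i\le I$. Their number is $r=O_\theta(\log R)$. Each station $a>2^{-I}$ is preceded by stations $a-h,a-2h,a-3h$ for some $h\le2\lambda a$.

A segment $[y,y+u]$ is *passable* if $|u|\le L$, the window $(y+au,1)$ is clean at every station $a$, and

$$\int_0^1a\,\frac{d^2}{da^2}V_1(y+au)\,da\le60 .$$

In that case, at the three predecessors of a station $a>2^{-I}$, the function $V_1$ exceeds its tangent plane at $y+au$ by at most $3h\cdot120/a\le\theta/2$.

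Let $t_k=1-\tau^2+k\tau^2/(r+1)$ for $0\le k\le r$.

**Algorithm Cross**
INPUT: A center $y$ and a point $x$.

1. Draw a path from $\mathrm{Build}((y,1),x)$. Let $y^\circ$ be its position at scale $t_0$, and $x^\circ$ its endpoint. Let $Q^\circ=\mathrm{Build}((y^\circ,t_0),x^\circ)$. The procedure $\mathrm{Points}_0(y^\circ)$ draws an endpoint from $Q^\circ$. Write $Y_k$ for the position at scale $t_k$ of a fresh bridge from $(y,1)$ to $(y^\circ,t_0)$.
2. For $k=1,\dots,r$, set up the following.
   - $\mathrm{Guide}_k(z)$ draws $n$ points $z'$ at scale $t_{k-1}$ from the bridge between $(z,t_k)$ and $(y^\circ,t_0)$. It runs $\mathrm{Build}((z,t_k),x')$ for every $x'$ in every $\mathrm{Points}_{k-1}(z')$. It returns the guide with the lowest score, denoted $\Psi_k(z)$.
   - A list $\mathcal L_k$ is computed as described in the proof below.
   - $\mathrm{Points}_k(z)$ returns an endpoint of $\mathrm{Guide}_k(z)$. For each $v\in\mathcal L_k$ it also returns the point extrapolated from $\mathrm{Guide}_k(z-v)$ and $\mathrm{Guide}_k(z-2v)$ as in Lemma 8.
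3. Output an endpoint of $\mathrm{Guide}_r(Y_r)$.

The algorithm is not given a direction. The following guarantee holds for every passable one.

**Lemma 11.** *There is a constant $\kappa_0>0$ with the following property. If $[y,y+u]$ is passable and $x$ is a witness for $(y,1)$, then the output law of Cross is at least $\kappa_0\nu$, for some measure $\nu\le\mu_{(y+u,1)}$ of mass $3/4$.*

*Proof.* Condition on the first guide being within $\theta^3/2$ of the true law. This costs a factor $1/2$. Up to an error $C\theta^3$, we may then treat $(y^\circ,x^\circ)$ as coming from a true path, and assume that $Q^\circ$ is equally accurate.

*Typical centers.* Between scales $1$ and $t_0$, translating a true path by $au$ gives drift error at most $2L$. The translated path is therefore within $C\tau L=o(1)$ of a true path from $y+au$. So events of probability $1-o(1)$ for the latter also have probability $1-o(1)$ for the translated bridge, for all $y^\circ$ outside a set of probability $o(1)$. We use boundedly many such events, supplied by Lemma 7(a,b).

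We require two more properties of $y^\circ$. First,

$$\Pr\big(c(Y_k+z,t_k)>\theta\big)=o(1)\quad\text{for every }|z|\le13L. \tag{3}$$

For $z=0$, Markov's inequality bounds this probability by $\sqrt{c_0}$, for all but a $\sqrt{c_0}$ fraction of $y^\circ$. The shifted Gaussian has likelihood ratio bounded in $L^2$ in terms of $L,r,\tau$. Since $c_0$ is chosen last, Cauchy–Schwarz gives (3).

Second, let $\tilde V(z)=\mathbb EV_{t_k}(Y_k+z)$, a convex function. We require that

$$\text{at the three predecessors of }au,\ \tilde V\text{ exceeds its tangent plane at }au\text{ by at most }\theta. \tag{4}$$

To see this, fix $|z|\le L$. By Proposition 2(b), the process

$$V_t(y_t+z)-V_t(y_t)-\langle\nabla V_t(y_t),z\rangle$$

has drift $\frac12|b(y_t+z)-b(y_t)|^2\le CL^2$ and diffusion coefficient at most $CL$. Over time $\tau^2$ it changes by $o(1)$ in $L^1$. So (4) follows from passability, for all but $o(1)$ of the centers. Fix a center $y^\circ$ with all these properties.

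Let $\zeta>0$ be a small constant, chosen below in terms of $L$ and $\theta$. Say that a station $a$ is *reached at stage $k$* if

$$\Pr\big(\Psi_k(Y_k+au)\le V_{t_k}(Y_k+au)+2\theta\big)\ge1-\zeta .$$

The stations $a\le2^{-I}$ are reached at stage $1$. Indeed, an endpoint of $Q^\circ$ is within $3\theta$ of $\mu_{(y^\circ+au,t_0)}$. By Lemma 7, with probability $1-o(1)$ this measure gives mass at least $1/2$ to the witnesses for $(Y_1+au,t_1)$. Now apply (S3).

*Passing to the next stage.* Call $z$ *supplied* if, with probability at least $1/2$ over the guides it builds, $\mathrm{Points}_k(z)$ includes a point whose law is within $1/4$ of $\mu_{(z,t_k)}$. We claim:

> If $Y_k+au$ is supplied with probability at least $1/2$, then $a$ is reached at stage $k+1$.

The correlation between $Y_k$ and $Y_{k+1}$ is bounded away from $1$ in terms of $r$ alone. By reverse hypercontractivity [18], two events of given positive probabilities for such Gaussian vectors have joint probability bounded below, independently of dimension. So there is $q=q(\zeta,r)>0$ such that, for all but $\zeta/2$ of the values of $Y_{k+1}$, the point $Y_k+au$ is supplied with conditional probability at least $q$.

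By Lemma 7, with probability $1-o(1)$ the window at $Y_{k+1}+au$ is good and its witnesses have mass at least $1/2$ in the window at $Y_k+au$. Choose this $o(1)$ much smaller than $q\zeta$.

The bridge used by $\mathrm{Guide}_{k+1}$ ends at $y^\circ$ instead of $y^\circ+au$. This is a Gaussian shift by a bounded number of standard deviations. So each of its $n$ trials finds a witness with constant probability, and (S3) proves the claim.

In particular, by (S2) and (3), reached stations remain reached. It suffices to show that the first unreached station satisfies the hypothesis of the claim.

*Computing the list.* Station $0$ is reached. By (S1), (S2) and Proposition 2(e), $\mathrm{Guide}_k(Y_k)$ provides the triples required by Lemma 10. Let $V'$ be the resulting reference. Truncate $\Psi_k$ to $[V'-B,V'+B]$, call the result $\bar\Psi$, and put

$$\Phi(z)=\mathbb E\bar\Psi(Y_k+z).$$

This is a Gaussian smoothing of $V'$ plus a bounded function, so it is $\kappa$-regular for a constant $\kappa$.

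The contribution of $V'$ to $\Phi$ is known. The bounded part can be estimated within $\theta$ for all $|z|\le13L$ from polynomially many samples: use Gaussian likelihood ratios and medians of means on a net of size $e^{O(n)}$. Choose any $\kappa$-regular function consistent with these estimates. Let $\mathcal L_k$ be its list from Lemma 9. This list works for $\Phi$ with error $3\theta$.

*The list contains a good jump.* Let $e=\bar\Psi-V_{t_k}$ and $F=V_{t_k}-V'$. Then $|e|\le B+|F|$, and

$$\min(\Psi_k-V_{t_k},\,B-|F|)\ \le\ e\ \le\ \max(\Psi_k-V_{t_k},\,|F|-B).$$

On every shift $|z|\le13L$ we have $\|F(Y_k+z)\|_2\le CL^2$. Choose $B=CL^4/\theta$, and then $\zeta=(\theta/2B)^2$. From (S1), (3) and Cauchy–Schwarz,

$$\mathbb E\,e_-(Y_k+z)\le6\theta\quad(|z|\le13L),\qquad \mathbb E\,e_+(Y_k+a'u)\le4\theta\quad(a'\text{ reached}). \tag{5}$$

Let $a$ be the first unreached station, with predecessors $a-ih$. Let $\ell$ be the tangent plane of $\tilde V$ at $au$. Apply Lemma 9 to the vectors $au$ and $hu$, obtaining $v\in\mathcal L_k$. Put

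$$\psi(i,i')=(\Phi-\ell)\big(au-iv-i'(hu-v)\big).$$

By convexity and (5), $\psi\ge-6\theta$ on $[0,3]^2$. By (4) and (5), $\psi(i,i)\le5\theta$ for $i=1,2,3$. Also $\psi(i,i')$ is within $3\theta$ of $\varphi(i)+q(i')$, with $q$ quadratic.

Comparing $\psi(i,i')$ with $\psi(i,i)$ shows that $q(1),q(2),q(3)$ agree within $C\theta$. So does $q(0)=3q(1)-3q(2)+q(3)$. Therefore $\psi(1,0)$ and $\psi(2,0)$ are at most $C\theta$.

By (5), both $\tilde V-\ell$ and $\mathbb Ee_+$ are then at most $C\theta$ at the shifts $au-v$ and $au-2v$. Put $z=Y_k+au$. By Markov's inequality, with probability at least $0.9$ all the following hold:

- $V_{t_k}(z)-2V_{t_k}(z-v)+V_{t_k}(z-2v)\le C\theta$;
- at both $z-v$ and $z-2v$, we have $e\le C\theta$, $|F|<B-1$ and $c\le\theta$.

The upper truncation is then inactive at these two points. By (S2), both guides are within $C\theta$ of their true laws. Lemma 8 gives a point within $1/4$ of $\mu_{(z,t_k)}$. So $z$ is supplied with probability at least $1/2$, as required.

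*The output.* At stage $r$, station $1$ is reached. Averaged over $y^\circ$, an endpoint of $\mathrm{Guide}_r(Y_r+u)$ is within $C\theta+o(1)$ of $\mu_{(y+u,1)}$. The law of $Y_r$ dominates a constant multiple of a part of mass $0.99$ of the law of $Y_r+u$. This proves the lemma. □

## 5 The Algorithm Can Follow a Path

It remains to prove Lemma 6. First we turn one starting point into fresh samples, with small probability. Then we use a few such samples to estimate the drift for a short time.

### 5.1 Reaching Half of a Window

Let $w=(y,s)$ be safe, and write $\mu=\mu_w$. One step of $\mathrm{Walk}_w$ from $x$ draws the window at scale $t_0=1-\tau^2$ on the bridge from $w$ to $x$. It then takes a step of the chain of Lemma 7(c) in that window. This walk is reversible for $\pi_w$. Points outside $S$ stay fixed.

**Lemma 12.** *There are $m=O(\log n)$ and $p=n^{-O(1)}$ with the following property. For every set $H$, all $x\in H$ outside a set of $\mu$-measure $4\theta$ satisfy $\mathrm{Walk}_w^m(x,\cdot)\ge\nu_x$, for some measure $\nu_x\le\mu|_{H\cap S}$ of mass $p$.*

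*Proof.* Consider the ideal kernel $\mathsf P$ that resamples exactly from $\mu_{w'}$ in the chosen window $w'$. It is reversible for $\mu$ and positive semidefinite.

By Proposition 2(a), two copies can be coupled so that their distance contracts by a factor $1-t_0/s$ at every step. In one step from $x$ and $x'$, the Gaussian choice of window gives $\chi^2$ divergence at most $e^{|x-x'|^2/t_0}-1$. So for an even $m=O(\log n)$, any two starts within $nR$ of the mean give $m$-step laws with $\chi^2$ divergence at most $1$. Averaging over the second start shows that $\mathsf P^m(x,\cdot)$ has density of norm at most $C$ in $L^2(\mu)$, for all but a negligible set of $x$.

By Lemma 7, the minimum of the ideal and actual flows has mass at least $1-2\theta^2$. Restrict it to pairs in $H'=H\cap S\cap\{f\ge1/2\}$, and divide by $\mu$. This gives a reversible substochastic kernel $\mathsf P'$ with $\mathsf P'\le\mathsf P$ and $\mathsf P'\le2\,\mathrm{Walk}_w$.

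Let $Z=\{x\in H':\mathsf P'^m1(x)<\theta^m\}$. If $\mu(Z)\ge3\theta$, then

$$\langle1_Z,\mathsf P'1_Z\rangle\ge\mu(Z)^2-2\theta^2\ge2\theta\mu(Z).$$

Jensen's inequality for the spectral measure gives $\langle1_Z,\mathsf P'^m1_Z\rangle\ge(2\theta)^m\mu(Z)$, a contradiction. So $\mu(Z)<3\theta$.

For the remaining $x$, the measure $\mathsf P'^m(x,\cdot)$ has mass at least $\theta^m$. At least half of that mass lies where its density is at most $C\theta^{-m}$. Scale this part down to obtain $\nu_x$. □

Suppose $s>1$. One step of the kernel $\mathsf M$ stays at $x$ with probability $1/2$. Otherwise it draws the center $y'$ at scale $1$ on the bridge from $w$ to $x$, and runs $\mathrm{Cross}(y',x)$. The procedure $\mathrm{Mix}(w,x)$ takes $m$ steps of $\mathrm{Walk}_w$ and then $O(\log n)$ steps of $\mathsf M$.

**Lemma 13.** *There is a set $G(w)$ of $\mu$-measure at least $0.9$ such that, for $x\in G(w)$, the law of $\mathrm{Mix}(w,x)$ dominates $n^{-O(1)}$ times a probability measure that is at most $2\mu$.*

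*Proof.* For $U:\mathbb R^n\to[0,1]$, let $U^*$ be the density, relative to $\mu$, of the absolutely continuous part of $(U\mu)\mathsf M$. Put $N(U)=\min(1,U^*/\kappa_1)$, for a small constant $\kappa_1\le1/2$. Then $N(U)\ge U$. We first show that

$$\mu(U)\ge1/100\quad\Longrightarrow\quad\mu(N(U))\ge1/2. \tag{6}$$

Let $\nu$ be the law of the center at scale $1$. The clean centers $y'$ with $\mu_{(y',1)}(U)\ge1/200$ form a set of $\nu$-measure at least $1/400$. Let $\nu'$ be $\nu$ conditioned on this set. Couple $y'\sim\nu'$ with $y'+u\sim\nu$ by quadratic optimal transport.

We use two standard facts about a log-concave law $\nu=e^{-F}$. First, every interpolant $y'+au$, $0\le a\le1$, has law at most $400\nu$, since both ends do [19]. Second [20],

$$\mathbb E\big[F(y')-F(y'+u)+\langle\nabla F(y'+u),u\rangle\big]\le\mathrm{KL}(\nu'\|\nu)\le6 .$$

Here $F$ is $V_1$ plus a quadratic with Hessian at least $I/R^2$. So

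$$\mathbb E\left[\frac{|u|^2}{2R^2}+\int_0^1a\,\frac{d^2}{da^2}V_1(y'+au)\,da\right]\le6 .$$

Some station fails to be clean with probability at most $400\theta^3$. Thus the segment is passable with probability at least $0.85$.

In each of these windows $(y',1)$, the witnesses carry $U$-mass at least $1/400$. Integrating Lemma 11, we find that $(U\mu)\mathsf M$ dominates a constant multiple of a part of $\mu$ of mass $0.85\cdot3/4$. This proves (6).

We now remove a maximal non-expanding set, as in the usual extraction of an expander from a graph. Among functions with $\mu(U)\le1/50$, choose $U$ for which $3\mu(U)-\mu(N(U))$ is nonnegative and within $p$ of its supremum. By (6), $\mu(U)<1/100$.

Suppose $0\le W\le1-U$ and $p\le\mu(W)\le1/100$. Then $W'=N(U+W)-N(U)$ satisfies

$$0\le W'\le1-U,\qquad W'\le W^*/\kappa_1,\qquad\mu(W')\ge3\mu(W)-p\ge2\mu(W).$$

Apply Lemma 12 with $H=\{U\le1/2\}$, and let $G(w)$ be the set of points where its conclusion holds. Halving $p$ in the choice of $U$, we can start with $W=\frac12\,d\nu_x/d\mu$. After $O(\log n)$ doublings, (6) applies. Each step loses a constant factor in the domination, and so does each extra lazy step. □

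### 5.2 Tracking for a Short Time

Divide the scales $[1,R^2]$ into $O(\log^6n)$ *phases* of length at most $\log^{-6}n$. Let $w_0,\dots,w_k$ be consecutive grid windows of a true path, starting at a safe window $w_0$ and lying in one phase. Note that $k\le n^{50}$.

Consider the following continuous-time chain on $\{0,\dots,k\}\times S$, reversible for $\pi=\bigoplus_i\pi_{w_i}$.

- On level $i$, it takes steps of $\mathrm{Walk}_{w_i}$ at rate $1$.
- It proposes each adjacent level at rate $1$, keeping its point, and uses the Metropolis rule.
- It stops at rate $1/T$ on level $k$ and at rate $1/T^2$ on the other levels, where $T=n^{60}$.

Running it requires the ratios $\rho(w_i)/\rho(w_0)$. We first suppose that these are known.

Let $J$ be half the stationary flow, and let $\nabla F$ be the difference of $F$ along a transition. Put $\mathcal E(F,F')=\int\nabla F\,\nabla F'\,dJ$. Let $\chi$ be $\pi$ times the stopping rate. For a test function $0\le\varphi\le1$, let $F$ be the expected value of $\varphi$ at the stopped state, as a function of the start. Then

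$$\mathcal E(F,g)=\int(\varphi-F)g\,d\chi\quad\text{for all bounded }g. \tag{7}$$

**Lemma 14.** *Outside a negligible set of paths, the following holds. If $w_0,\dots,w_k$ are safe, the chain started from $\mu_{w_0}$ on level $0$ stops with a law within $C\theta$ of $\mu_{w_k}$ on level $k$.*

*Proof.* By (7), $\mathcal E(F,F)\le3/T$ and $\int F\,d\chi=\int\varphi\,d\chi$. Also $T\chi$ is within $\theta$ of $\mu_{w_k}$ on level $k$. Write $F_i$ for $F$ on level $i$, extended by zero outside $S$. It suffices to prove

$$|\mu_{w_0}(F_0)-\mu_{w_k}(F_k)|\le C\theta. \tag{8}$$

Continue each $w_i$ down to scale $1$ with the true drift, using one common independent Brownian motion. Call the resulting window $X_i$. Given the original path, $X_i$ is a true descendant of $w_i$. By Proposition 2(a), consecutive laws $\mu_{X_i}$ are within $\theta$, except with negligible probability.

Let $a(X)$ be the probability that the scale-$t_0$ descendant of $X$ is not good. This function is $(1/\tau)$-Lipschitz. Condition on the common noise after the phase ends. Each $a(X_i)$ is then the same $(1/\tau)$-Lipschitz function of a position at the end of the phase. All these positions have the same law, with concentration parameter at most $\log^{-6}n$. So all $a(X_i)$ agree within $\theta/2$, except with negligible probability.

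Moreover, $\mathbb Ea(X_0)\le\theta^2$. Thus, for all but a negligible set of original paths, with conditional probability $1-C\theta$ we have $a(X_i)\le\theta$ for every $i$.

By Proposition 2(c), the flow between levels $i$ and $i+1$ dominates $\mu_{w_i}/2$ on a set $S_i\subseteq S$ that omits only a negligible part of $S$. On the event just described we may also assume $\mu_{X_i}(S_i)\ge1-3\theta$ for every $i$. Define

$$\mathcal E_i=\mathbb E_{w'\mid X_i}\int(\nabla F_i)^2\,dJ_{w'}+\int_{S_i}(F_i-F_{i+1})^2\,d\mu_{X_i},$$

where $w'$ has scale $t_0$, and the second term is omitted for $i=k$. Then $\mathbb E\sum_i\mathcal E_i\le C\,\mathcal E(F,F)$.

Let $m_i$ be a median of $F_i$ under $\mu_{X_i}$. Suppose $\{F_i>m_i+t\}$ has measure at least $\theta$. By Lemma 7(b), at least half of the windows $w'$ are good, give this set measure at least $\theta/2$, and give $\{F_i\le m_i\}$ measure at least $1/4$. By Lemma 7(c), each of them has flow at least $\theta/8-\theta^2$ between the two sets. Hence $t^2\le C\mathcal E_i/\theta$. The lower tail is handled in the same way. So

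$$|F_i-m_i|\le C\sqrt{\mathcal E_i/\theta}\quad\text{outside a set of }\mu_{X_i}\text{-measure }2\theta .$$

Since $\mu_{X_i}$ and $\mu_{X_{i+1}}$ are close, some point satisfies this bound for both $i$ and $i+1$, and also has $|F_i-F_{i+1}|\le C\sqrt{\mathcal E_i}$. Therefore

$$|m_0-m_k|\le C\sum_i\sqrt{\mathcal E_i/\theta}.$$

The right side has expectation $O(\sqrt{(k+1)/T})=o(1)$. Averaging over the common Brownian motion gives (8). □

The algorithm has only estimates of the ratios, and these depend on its own samples. We therefore need a bound that is uniform over all small errors.

**Lemma 15.** *Suppose the windows are safe and the chain starts from a subprobability measure $\nu\le n^{O(1)}\pi_{w_0}$. If the ratios are replaced by any estimates with relative error at most $1/\log n$, then the stopped measure changes by $O(\log^{-1/2}n)$. It is at most $n^{O(1)}\pi$.*

*Proof.* Primes refer to the perturbed chain. The measures $J',\chi'$ are within factors $1\pm\eta$ of $J,\chi$, where $\eta=O(1/\log n)$.

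The unperturbed stopped measure is $g\chi$, where

$$\mathcal E(g,h)+\int gh\,d\chi=\int h\,d\nu\quad\text{for all bounded }h. \tag{9}$$

The maximum principle gives $0\le g\le n^{O(1)}$. The same holds for the perturbed chain, which proves the last assertion.

Let $\bar g$ be the average of $g$ at the two ends of a transition. Taking $h=\log(1+g)$ in (9) gives

$$\int\frac{(\nabla g)^2}{1+\bar g}\,dJ=O(\log n). \tag{10}$$

Let $F$ solve the perturbed form of (7), and put $Y=\int|\nabla g||\nabla F|\,dJ$. Subtracting that equation, tested against $g$, from (9) with $h=F$ gives

$$\left|\int F\,d\nu-\int\varphi g\,d\chi\right|\le\eta(Y+2).$$

The same two equations give

$$\int\bar g\,(\nabla F)^2dJ'=\mathcal E'(gF,F)-\tfrac12\mathcal E'(g,F^2)\le3+\eta Y,$$

and also $\mathcal E'(F,F)\le1$. By (10) and Cauchy–Schwarz, $Y^2\le O(\log n)(4+\eta Y)$. So $Y=O(\sqrt{\log n})$, which proves the lemma. □

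### 5.3 The Guide

For safe windows of scale greater than $1$, the set $G(w)$ comes from Lemma 13. At scale $1$, let $G(w)$ be the set of $x$ for which $\mathrm{Build}(w,x)$ has expected error at most $10e_j(w)$. For other windows put $G(w)=\mathbb R^n$. In all cases $\mu_w(G(w))\ge0.9$.

**Algorithm Follow**
INPUT: A window $w$, a point $x$, and a path from $w$ revealed one step at a time.

1. At the first window $w_0$ of each phase, run $\mathrm{Mix}(w_0,x)$ independently $N=\lceil\log^2n\rceil$ times, obtaining $x_1,\dots,x_N$.
2. At the window $w_k$, draw $O(n)$ points as follows. Choose a random $x_i$, take $m\lceil n/p\rceil$ steps of $\mathrm{Walk}_{w_0}$, and run the chain of Section 5.2. For its ratios, use the guide's own likelihood ratios $dQ/d\mathbb W$ over the phase so far.
3. Estimate the mean of $\mu_{w_k}$ from these points by Proposition 2(e), and output the corresponding drift.
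4. At the end of the phase, replace $x$ by one more such point, drawn starting from $x_1$.
5. At scale $1$, continue with the guide that $\mathrm{Build}$ returns from $x$.

*Proof of Lemma 6.* Consider a phase whose windows are all safe, and suppose $x\in G(w_0)$. By Lemma 13, at a cost $\exp(-O(\log^3n))$ in probability, we may take the $x_i$ to be independent with law at most $2\mu_{w_0}$. They are also independent of the path during the phase.

*Spreading.* Start the initial walk from $x'\sim\mu_{w_0}$, and divide it into blocks of $m$ steps. The walk is stationary up to an error $Cc(w_0)$. So with probability $1-C\theta$, at least half of the blocks begin at points where Lemma 12 applies with $H=\mathbb R^n$. Each such block uses the measure $\nu_x$ of that lemma with probability $p$.

The runs that first do so in a given block end with a measure at most $\pi_{w_0}$, by stationarity. Thus the law of the walk from $x'$ has a part that is at most $n^{O(1)}\pi_{w_0}$, whose mass averages $1-C\theta$ over $x'$.

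*Estimating the drift.* Fix a path for which Lemma 14 holds. Run this part through the chain with the *exact* ratios. Let $1-l_k(x')$ be the mass that stops on level $k$ inside $\{f\ge1/2\}$. By Lemma 14, $\mathbb El_k(x_i)\le C\theta$. By Hoeffding's inequality, $N^{-1}\sum_il_k(x_i)\le1/20$ for every $k$, except with negligible probability.

Suppose the estimated ratios have so far been accurate within $1/\log n$. By Lemma 15, the law sampled in step 2 has a part of mass $0.9$ that is at most $n^{O(1)}\mu_{w_k}$. So $|\hat b-b(w_k)|^2=O(\log n)$.

The true ratio $\rho(w_k)/\rho(w_0)$ is $dP/d\mathbb W$ over the phase so far. The logarithmic error of the estimated ratio is therefore

$$\int\langle\hat b-b,dB\rangle-\tfrac12\int|\hat b-b|^2 .$$

Up to the first inaccurate ratio, its quadratic variation is $O(\log^{-5}n)$, except with probability $O(n^{-5})$ by Proposition 2(c). By the exponential martingale inequality, all ratios remain accurate except with probability $n^{-4}$. Lemmas 14 and 15 also show that step 4 misses the next set $G$ with probability at most $2(0.1+C\theta)+o(1)$.

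Call the phase *successful* if its energy is at most $1$ and step 4 lands in the next set $G$. We have shown that, outside a set of phase paths of probability $n^{-2}$, a safe phase succeeds with probability $\exp(-O(\log^3n))$ over its seeds.

*Combining the phases.* For the analysis, draw each phase of the true path, and then draw its seeds conditioned on success whenever the preceding bound applies. The path still has law $P_w$. The joint law has density at most $\exp(O(\log^9n))$ relative to an independent path and seeds.

By Doob's inequality, some window is unsafe with probability at most $\beta(w)/\alpha+c(w)/\theta^{10}$. An exceptional phase path occurs with probability at most $1/(2n)$. The guide in step 5 has energy above $1$ with probability at most $10\beta(w)$. Outside these events, the total energy is $O(\log^6n)$.

Take $\Lambda=O(\log^9n)$ large enough. By the density bound, paths with $\Pr_\omega(\mathsf E\le\Lambda)<e^{-\Lambda}$ contribute only a negligible amount to the event just described. Their $P_w$-measure is therefore at most $d(w)$.

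Finally, the chains take polynomially many steps. Cross is called polylogarithmically many times and has recursion depth $r$. Its largest cost is the $\exp(O(\log^3n))$ samples of Lemma 10. □

This completes the proofs of Proposition 4 and Theorem 3.

## 6 A Constant Fraction of Damage

Two features of the induction limit the result. Each scale multiplies the error by $O(\log R)$, which prevents us from taking $\epsilon$ constant. Each scale also calls the previous one many times, which makes the query bound quasi-polynomial. We know of no lower bound that requires either loss.

**Conjecture.** There is a constant $\epsilon_0>0$ such that the volume of every $\epsilon_0$-convex set in $\mathbb R^n$ can be estimated within a factor of $2$, with probability at least $3/4$, using polynomially many calls to its membership and random oracles.

## References

1. Dyer, M., Frieze, A., Kannan, R.: A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM **38** (1991)
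2. Rademacher, L., Vempala, S.: Testing geometric convexity. In: FSTTCS 2004, LNCS 3328, 469–480
3. Blais, E., Bommireddi, A.: On testing and robust characterizations of convexity. In: APPROX/RANDOM (2020)
4. Chen, X., De, A., Nadimpalli, S., Servedio, R., Waingarten, E.: Lower bounds for convexity testing. In: SODA (2025)
5. Eldan, R.: A polynomial number of random points does not determine the volume of a convex body. Discrete Comput. Geom. **46** (2011)
6. Applegate, D., Kannan, R.: Sampling and integration of near log-concave functions. In: STOC (1991)
7. Chandrasekaran, K., Dadush, D., Vempala, S.: Thin partitions: isoperimetric inequalities and sampling algorithms for some nonconvex families. arXiv:0904.0583
8. Bringmann, K., Friedrich, T.: Approximating the volume of unions and intersections of high-dimensional geometric objects. arXiv:0809.0835
9. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23** (2013)
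10. Borell, C.: Diffusion equations and geometric inequalities. Potential Anal. **12** (2000)
11. Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. **49** (2013)
12. Lee, Y.T., Shen, R., Tian, K.: Structured logconcave sampling with a restricted Gaussian oracle. In: COLT (2021)
13. Sinclair, A., Jerrum, M.: Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput. **82** (1989)
14. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
15. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
16. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms **30** (2007)
17. Huang, D., Tropp, J.: Nonlinear matrix concentration via semigroup methods. Electron. J. Probab. **26** (2021)
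18. Borell, C.: Positivity improving operators and hypercontractivity. Math. Z. **180** (1982)
19. Cordero-Erausquin, D., McCann, R., Schmuckenschläger, M.: Prékopa–Leindler type inequalities on Riemannian manifolds, Jacobi fields, and optimal transport. Ann. Fac. Sci. Toulouse Math. **15** (2006)
20. Cordero-Erausquin, D.: Some applications of mass transport to Gaussian-type inequalities. Arch. Ration. Mech. Anal. **161** (2002)
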